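# On the Price of Realism in Distributionally Robust Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask what a realism constraint costs when a memoryless source is only known to lie in a Kullback–Leibler (KL) sphere and its alphabet is large compared with the block length $N$. We consider variable-length codes with unlimited common randomness, a continuous distortion on a compact space, and per-letter realism measured by the KL divergence or a bounded $f$-divergence. For a nearly uniform nominal distribution on $e^{\kappa N+o(N)}$ symbols, we give a single-letter formula for the optimal rate. It contains a random set of source symbols that are copied verbatim, each at price $\kappa$. For a nonatomic nominal distribution, we show that no finite-rate code has better worst-case realism than sampling from the nominal distribution, and we find the optimal rate strictly above this threshold. We also treat asymptotically perfect realism of the whole block, for a uniform nominal distribution on $\Theta(N)$ symbols and a distortion depending on finitely many classes of symbols. There, the extra rate is a Poisson or mixed Poisson entropy.

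## I. Introduction

Robust source coding looks for one code that serves a whole class of sources. Under a distortion constraint, Sakrison [2] showed that a compact class costs no more than its hardest member, and later work quantified the vanishing redundancy, see e.g. [3]. A separate line of research asks that the reconstruction be distributed approximately like the source. For a known source, the resulting limit is the rate-distortion-perception function (RDPF) [4]–[6]. Serra, Stavrou and Kountouris [1] combined the two settings. They defined a robust RDPF, as an instance of a robust information rate function, and used KL-spheres to model uncertainty. Their coding theorems concern finite classes, and robust perception-aware compression is listed as an open direction in [7].

Realism raises a difficulty that distortion does not. A divergence between distributions sees every digit of a symbol, including digits too fine to affect the distortion. A decoder that knows the source can generate those digits for free. A KL-sphere, however, contains sources that differ from the nominal one only in those digits, in a pattern that one block cannot reveal. This suggests a question that appears not to have been asked: *how does the robust rate depend on the resolution of the source, relative to the block length?*

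Several earlier ideas bear on this question. Distributions cannot be learned uniformly in total variation (TV) [8], and random fine-scale perturbations are a standard tool for lower bounds [9]. Repeating observed samples can imitate a distribution without learning it [10]. Two-stage universal codes transmit a codebook and then use it [11]. The closest works study blind compression of distributions without a distortion constraint: Hayashi and Tan [12] for fixed parametric families, and Anshu, Leung and Touchette [13], who show that an ensemble can be nearly incompressible even though it carries little information.

In this paper, we answer the question for variable-length codes with unlimited common randomness. For a nearly uniform nominal distribution on an alphabet $\mathcal X$, the critical scale for per-letter realism is $N\asymp\log|\mathcal X|$, and we determine the optimal rate throughout this regime (Theorem 1). For a nonatomic nominal distribution, we find the exact realism threshold below which the rate is infinite, and the rate strictly above it (Theorem 2). For realism of the whole block, we determine the rate at the scale $N\asymp|\mathcal X|$, assuming a uniform nominal distribution and finitely many distortion classes (Theorem 3). In all three settings, the class can cost strictly more than its hardest member. We close with explicit cases, including a closed form for binary values (Theorem 4).

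### A. Notation

Logarithms are natural and lengths are measured in nats. We write $\mathcal M_1(\mathcal X)$ for the probability measures on $\mathcal X$, $\nu\otimes K$ for the joint measure formed from a measure $\nu$ and a kernel $K$, and $\Lambda$ for the uniform distribution on $[0,1]$. The binary entropy is $h_b$. For a random variable $V\ge0$, $\mathrm{Poi}(V)$ denotes a variable that is Poisson with mean $V$ given $V$.

## II. Preliminaries

Throughout, $\mathcal A$ is a compact metric space of *values*, $p_0\in\mathcal M_1(\mathcal A)$ has full support, and $0<\Gamma<\infty$. The distortion $\delta:\mathcal A^2\to[0,\infty)$ is continuous, with $\delta(a,a)=0$.

A *model* $(\mathcal X,\mu_0,\ell)$ consists of an alphabet for both source and reconstruction, a nominal distribution on it, and a map $\ell:\mathcal X\to\mathcal A$ giving the value of each symbol. With $\gamma(\nu)=\Gamma-D_{KL}(\nu\|p_0)$, the KL-spheres of sources and of value distributions are
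$$\mathcal S=\{\mu\in\mathcal M_1(\mathcal X):D_{KL}(\mu\|\mu_0)\le\Gamma\},\qquad \mathcal V=\{\nu\in\mathcal M_1(\mathcal A):\gamma(\nu)\ge0\}.$$

**Assumption 1** *(Perception measure).* Realism is measured by $d(\mu,q)=\int\phi\big(\frac{d\mu}{d\omega},\frac{dq}{d\omega}\big)d\omega$, where $\omega$ is any dominating measure and one of the following holds.

- *Bounded case:* $\phi:[0,\infty)^2\to[0,\infty)$ is continuous, convex, positively homogeneous, and zero exactly on the diagonal. This includes TV, squared Hellinger and Jensen–Shannon.
- *KL case:* $\phi(u,v)=u\log(u/v)-u+v$, so that $d(\mu,q)=D_{KL}(\mu\|q)$.

**Definition 1** *(Robust rates).* An $N$-block code consists of a random variable $Z$ independent of the source, an encoder $M=f(X^N,Z)\in\mathbb N$, and a decoder $Y^N=g(M,Z)$. It is $(D,P)$-*admissible* if, for every $\mu\in\mathcal S$ and $X^N\sim\mu^{N}$,
$$\mathbb E\,\delta(\ell(X_i),\ell(Y_i))\le D,\qquad d(\mu,P_{Y_i})\le P,\qquad i=1,\dots,N. \tag{1}$$
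Let $\mathsf R_N(D,P)$ be the infimum of $\sup_{\mu\in\mathcal S}H(M|Z)/N$ over admissible codes, with $\inf\emptyset=\infty$. Define $\mathsf L_N(D,P)$ in the same way, replacing $H(M|Z)$ by the expected length of a prefix code for $M$ that may depend on $Z$ but not on $\mu$.

The rate measure in $\mathsf R_N$ is that of [1], [5], and $\mathsf R_N\le\mathsf L_N$. One block length must serve the whole sphere. Our benchmark is the RDPF of a known source,
$$R(\nu;D,P)=\inf\{I(A;B):A\sim\nu,\ \mathbb E\,\delta(A,B)\le D,\ d(\nu,P_B)\le P\}.$$

## III. The Copy-Penalized RDPF

A decoder can produce a symbol of value $b$ by *synthesizing* it from the nominal distribution, or by *copying* a source symbol of that value which the encoder has sent in full. The next definitions record this choice.

**Definition 2** *(Design).* A design for $\nu\in\mathcal M_1(\mathcal A)$ is a triple $(A,B,T)$, where $A\sim\nu$, $B$ takes values in $\mathcal A$, and $T$ is a random finite subset of $\mathcal A$, independent of $A$, with $\mathbb E|T|<\infty$. Its copied and synthesized parts are
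$$c=\Pr(B\in\cdot\,,\,B\in T),\qquad s=\Pr(B\in\cdot\,,\,B\notin T).$$
The design is *exact* if $c=\nu$, that is, if $B\sim\nu$ and $B\in T$ almost surely. For $\nu\in\mathcal V$, its *worst-case perception* is
$$\Pi_\nu(c,s)=\sup\big\{d(\nu\otimes K,\ c\otimes K+s\times\Lambda):\ D_{KL}(\nu\otimes K\,\|\,p_0\times\Lambda)\le\Gamma\big\},$$
where $K$ ranges over kernels from $\mathcal A$ to $[0,1]$.

The kernel $K$ stands for the unknown law of the fine digits. Copies inherit it, whereas synthesized symbols receive nominal digits.

**Definition 3** *(Copy-penalized RDPF).* For $\kappa\in[0,\infty)$, the *cost* of a design is $I(A;B|T)+\kappa\,\mathbb E|T|$, and
$$R^\kappa(D,P)=\sup_{\nu\in\mathcal V}\ \inf\big\{I(A;B|T)+\kappa\,\mathbb E|T|:\ \mathbb E\,\delta(A,B)\le D,\ \Pi_\nu(c,s)\le P\big\}, \tag{2}$$
where the infimum is over designs for $\nu$. We define $R^\infty$ by allowing only $T=\emptyset$, with cost $I(A;B)$.

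## IV. Robust Coding Theorems with Realism

We first let the resolution grow with the block length.

**Assumption 2** *(Resolution $\kappa$).* At block length $N$, the model is $(\mathcal X_N,\mu_{0,N},\ell_N)$ with $\mathcal X_N$ finite. The nominal value distribution $p_N=\mu_{0,N}\circ\ell_N^{-1}$ converges weakly to $p_0$, and
$$\lim_{N\to\infty}\frac1N\log|\mathcal X_N|=\lim_{N\to\infty}\frac1N\log\frac1{\max_x\mu_{0,N}(x)}=\kappa\in[0,\infty).$$

For example, digitizing a bounded positive density on $[0,1]^r$ to $b_N\to\infty$ bits per coordinate gives $\kappa=\lim rb_N(\log 2)/N$, whenever this limit exists and is finite.

**Theorem 1** *(Finite resolution).* Under Assumptions 1 and 2, for all $D>0$ and $P\ge0$,
$$\lim_{N\to\infty}\mathsf R_N(D,P)=\lim_{N\to\infty}\mathsf L_N(D,P)=R^\kappa(D,P).$$
Moreover, $R^0(D,P)=\sup_{\nu\in\mathcal V}R(\nu;D,P)$, and $R^\kappa(D,0)$ is unchanged if (2) is restricted to exact designs.

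*Proof:* See Appendix A.

**Remark 1.** Sakrison's principle therefore survives when $N\gg\log|\mathcal X_N|$, even if the block is far too short to learn the source. For $\kappa>0$ it fails. Exact designs have $|T|\ge1$, so $R^\kappa(D,0)\ge R^0(D,0)+\kappa$, however small $\Gamma>0$ is.

**Remark 2.** The robust information rate function of [1] uses one test channel for all sources. At $P=0$, that channel must fix every $\mu\in\mathcal S$, so it is the identity on the support of $\mu_{0,N}$. Its rate is then at least $H(\mu_{0,N})$, which diverges if $\kappa>0$, whereas $R^\kappa(D,0)$ is finite. Block codes do better because the per-letter channel they induce can depend on the source.

We next consider infinite resolution. Let
$$P_\Gamma=\sup\{\mathbb E\,\phi(W,1):W\ge0,\ \mathbb EW=1,\ \mathbb E[W\log W]\le\Gamma\}.$$

**Theorem 2** *(Continuous sources).* Let Assumption 1 hold and $D>0$. Let $\mathcal X=\mathcal A$, let $\ell$ be the identity, and let $\mu_0=p_0$ be nonatomic.

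1. For every $N\ge1$, $\mathsf R_N(D,P)<\infty$ if and only if $P\ge P_\Gamma$.
2. For $P>P_\Gamma$, both $\mathsf R_N(D,P)$ and $\mathsf L_N(D,P)$ converge to $R^\infty(D,P)$.
3. In the KL case, $P_\Gamma=\Gamma$ and, for $P>\Gamma$,
$$R^\infty(D,P)=\sup_{\mu\in\mathcal S}R\big(\mu;\,D,\ P-\Gamma+D_{KL}(\mu\|\mu_0)\big). \tag{3}$$

*Proof:* See Appendix B.

**Remark 3.** Here $P_\Gamma=\sup_{\mu\in\mathcal S}d(\mu,\mu_0)$, which is the worst-case realism of a decoder that ignores the message and samples from $\mu_0$. Formula (3) says that nature spends part of its radius on a change that the code can detect. The remainder is hidden in the fine digits and is subtracted from the perception budget.

Per-letter realism allows the decoder to reuse a copied symbol many times. The stronger block constraint, studied for known sources in [6], [14], prevents this.

**Theorem 3** *(Block realism).* Let $\mathcal A$ be finite and $D>0$. Let $\mu_{0,N}$ be uniform on $\mathcal X_N$, with $p_N\to p_0$ and $N/|\mathcal X_N|\to\rho\in(0,\infty)$. Replace the perception constraint in (1) by $\mathrm{TV}(\mu^N,P_{Y^N})\le\epsilon_N$, where $0\le\epsilon_N\to0$. Writing $\lambda_a=\rho\,\nu(a)/p_0(a)$, we have
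$$\lim_{N\to\infty}\mathsf R_N=\sup_{\nu\in\mathcal V}\Big\{R(\nu;D,0)+\frac1\rho\sum_ap_0(a)H(\mathrm{Poi}(\lambda_a))\Big\}, \tag{4}$$
$$\lim_{N\to\infty}\mathsf L_N=\sup_{\nu\in\mathcal V}\sup_{W}\Big\{R(\nu;D,0)+\frac1\rho\sum_ap_0(a)H(\mathrm{Poi}(\lambda_aW_a))\Big\}. \tag{5}$$
The inner supremum is over random variables $W_a\ge0$ with $\mathbb EW_a=1$ and $\sum_a\nu(a)\mathbb E[W_a\log W_a]\le\gamma(\nu)$.

*Proof:* See Appendix C.

**Remark 4.** In this regime, conditional entropy can underestimate the length of an actual code. Take $|\mathcal A|=1$ and $\Gamma\ge1-\gamma_{\rm E}\approx0.423$, where $\gamma_{\rm E}$ is Euler's constant. An exponential $W$ is then allowed, and $\mathrm{Poi}(\rho W)$ is geometric, which uniquely maximizes entropy at mean $\rho$. Hence (5) exceeds (4).

## V. Case Studies

We now evaluate the formulas in three cases.

**Theorem 4** *(Binary values).* Let $\mathcal A=\{0,1\}$ with Hamming distortion, let $\mathrm{Bern}(1/2)\in\mathcal V$, and let $0<\kappa<\infty$. With $D_\kappa=\frac12\big(1-\sqrt{1-e^{-2\kappa}}\big)$,
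$$R^\kappa(D,0)=\begin{cases}2\kappa+\log2-h_b(D),&0<D\le D_\kappa,\\[2pt] \kappa+\big(\tfrac12-D\big)\log\frac{1-D_\kappa}{D_\kappa},&D_\kappa\le D\le\frac12,\\[2pt] \kappa,&D\ge\frac12.\end{cases}$$

*Proof:* See Appendix D.

Thus the penalty changes the shape of the curve. In the middle range, the optimal code randomizes between blocks with one copied symbol and blocks with two.

**Example 1** *(Realism alone).* Let $|\mathcal A|=1$, let $d$ be TV, and let $\kappa<\infty$. A design that copies with probability $t$ has worst-case perception $(1-t)P_\Gamma$. Hence $R^\kappa(D,P)=\kappa\max\{0,\,1-P/P_\Gamma\}$.

**Example 2** *(Every source is free, but the class is not).* In Theorem 2, take $\mathcal A=[0,1]$, squared error, KL perception, and $\mu_0$ of variance $\sigma^2>1/8$. Choose
$$\tfrac14<D<2\sigma^2,\qquad \log\tfrac1{4D-1}\le\Gamma<P<\Gamma+2(2\sigma^2-D)^2 .$$
For a known $\mu$, output an independent sample of $\mu$ with probability $4D-1$, and the mean of $\mu$ otherwise. The distortion is $4D\,\mathrm{Var}(\mu)\le D$ and the divergence is at most $\log\frac1{4D-1}$. Thus $R(\mu;D,P)=0$ for every $\mu$.

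By (3), the robust rate is finite and at least $R(\mu_0;D,P-\Gamma)$. This is positive, because Pinsker's inequality gives $D\ge2\sigma^2-\sqrt{I(A;B)/2}-\sqrt{(P-\Gamma)/2}$ for every feasible pair $(A,B)$.

## Appendix A: Proof of Theorem 1

Parts 1–3 treat finite $\mathcal A$, and Part 4 removes this restriction. We write $A_i=\ell(X_i)$ and $B_i=\ell(Y_i)$, and $\mu(\cdot|a)$ for $\mu$ conditioned on $\ell^{-1}(a)$.

### 1. Basic facts

A *weight* is a family $W=(W_a)_{a\in\mathcal A}$ of nonnegative random variables of mean one. Put
$$\mathcal E(\nu,W)=\sum_a\nu(a)\mathbb E[W_a\log W_a],\qquad \Psi(\nu,c,s;W)=\sum_a\mathbb E\,\phi\big(\nu(a)W_a,\ c(a)W_a+s(a)\big).$$
A term of $\Psi$ with $\nu(a)=0$ equals $\phi(0,1)(c(a)+s(a))$, whatever $W_a$ is. Identifying the other $W_a$ with the densities of $K(\cdot|a)$ gives
$$\Pi_\nu(c,s)=\sup\{\Psi(\nu,c,s;W):\mathcal E(\nu,W)\le\gamma(\nu)\}. \tag{6}$$
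Let $F(\nu)$ be the infimum in (2). Let $G(\nu;D)$ be the least cost of an exact design for $\nu$ with distortion at most $D$.

**(F1)** *Moving mass from $s(a)$ to $c(a)$ does not increase $\Psi$.* For $q\ge0$, the function $t\mapsto\mathbb E\,\phi(\nu(a)W_a,\,q(tW_a+1-t))$ is convex on $[0,1]$. By Jensen's inequality it is at least $\phi(\nu(a),q)$, its value at $t=1$. Hence it is nonincreasing.

**(F2)** *Cost, distortion and $\Pi_\nu$ are convex under mixing of designs for $\nu$.* For the cost, use $I(A;B|T)=I(A;B,T)$. The *trivial design* $T=\mathcal A$, $B=A$ is exact, has zero distortion, and costs at most $\log|\mathcal A|+\kappa|\mathcal A|$.

**(F3)** *In the bounded case, $\Psi$ is bounded and uniformly continuous in $(\nu,c,s,W)$, with the $L_1$ distance on weights.* Indeed, by homogeneity and uniform continuity on compact sets, for each $\epsilon>0$ there is $C$ such that $|\phi(z)-\phi(z')|\le\epsilon(|z|+|z'|)+C|z-z'|$.

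**(F4)** *We have $F(\nu)\ge R(\nu;D,P)$, with equality if $\kappa=0$ or $\gamma(\nu)=0$.* This holds because $\Pi_\nu(c,s)\ge d(\nu,c+s)$, with equality if $s=0$ or $\gamma(\nu)=0$. In the two equality cases, take $T=\mathcal A$ and $T=\emptyset$, respectively. By compactness, $R(\cdot\,;D,P)$ is lower semicontinuous. Since $\{\gamma>0\}$ is dense in $\mathcal V$, the supremum in (2) can be restricted to $\gamma(\nu)>0$.

**(F5)** *For $D>0$, $G(\cdot\,;D)$ is continuous, and $R^\kappa(D,0)=\sup_{\nu\in\mathcal V}G(\nu;D)$.*

Lower semicontinuity follows from compactness. For upper semicontinuity, take an exact design for $\nu$ with distortion at most $D'<D$. Extend its kernel $P_{B|A,T}$ by treating inputs outside the support of $\nu$ like one fixed input inside it. Under input law $\tau$, the output law $q_\tau$ is carried by the support of $\nu$ and tends to $\nu$ as $\tau\to\nu$. For fixed $\eta\in(0,1)$ and $\tau$ near $\nu$, the vector $r=(\tau-(1-\eta)q_\tau)/\eta$ is therefore a distribution. Mixing in, with weight $\eta$, the design with $T=\mathcal A$ and an independent $B\sim r$ gives an exact design for $\tau$. Letting $\eta\to0$ yields $\limsup_{\tau\to\nu}G(\tau;D)\le G(\nu;D')$. Now let $D'\uparrow D$, using convexity in $D$.

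Finally, exact designs have $\Pi_\nu=0$. Conversely, suppose $\gamma(\nu)>0$ and $\Pi_\nu(c,s)=0$. Nonconstant $W_a$ close to $1$ are allowed in (6), and they force $c=\nu$ and $s=0$. Together with (F4), this proves the second claim.

### 2. Converse

Consider a finite model whose nominal value distribution $p$ is positive. Put $m=\max_x\mu_0(x)$ and $\alpha=N^2m/\min_ap(a)$. Fix $\nu$ with $\gamma(\nu)>0$, and define the reference source
$$\bar\mu=\sum_a\nu(a)\,\mu_0(\cdot|a).$$
It lies in $\mathcal S$ when $p$ is close to $p_0$. Run a code on $\bar\mu$, let $U$ be an independent uniform index in $\{1,\dots,N\}$, and set
$$T=\{B_i:\ Y_i\in\{X_1,\dots,X_N\}\}.$$
The first lemma shows that each value in $T$ must be paid for.

**Lemma 1.** Under $\bar\mu$, we have $NI(A_U;T)\le|\mathcal A|\log2$ and
$$H(M|Z)\ge NI(A_U;B_U,T)+\mathbb E|T|\log\frac1\alpha-2|\mathcal A|\log2 .$$

*Proof:* The $A_i$ are i.i.d., so $NI(A_U;T)\le I(A^N;T)\le H(T)\le|\mathcal A|\log2$. Next,
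$$H(M|Z)\ge I(X^N;Y^N)=I(A^N;Y^N)+I(X^N;Y^N|A^N).$$
The first term is at least $I(A^N;B^N,T)-H(T)\ge NI(A_U;B_U,T)-|\mathcal A|\log2$.

For the second term, let $\mathbb E_\perp$ refer to the law $P_{A^N}P_{X^N|A^N}P_{Y^N|A^N}$. Under this law, condition on $(A^N,Y^N)$. The event $\{b\in T\}$ involves only those $X_j$ with $A_j=b$, so these events are independent over $b$. Each has probability at most $\alpha$, by a union bound over pairs $(i,j)$. Hence $\mathbb E_\perp\alpha^{-|T|}\le2^{|\mathcal A|}$. The Donsker–Varadhan inequality now gives $I(X^N;Y^N|A^N)\ge\mathbb E|T|\log(1/\alpha)-|\mathcal A|\log2$. ∎

The second lemma shows that only copies can carry the fine structure of the source.

**Lemma 2.** Consider a sequence of finite models and block lengths with $p\to p_0$ and $\alpha\to0$, where the block lengths may be bounded. Take codes satisfying the perception constraint in (1) on $\mathcal S$. If the law of $(A_U,B_U,T)$ under $\bar\mu$ converges, then the parts $c,s$ of its limit satisfy $\Pi_\nu(c,s)\le P$.

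*Proof:* Along a subsequence, let $c'(b)$ be the limiting probability that $B_U=b$ and $Y_U\in\{X_1,\dots,X_N\}$. Put $s'=c+s-c'$. Since $c'\le c$, by (F1) it suffices to show $\Psi(\nu,c',s';W)\le P$ for every $W$ allowed in (6).

We may assume that each $W_a$ takes finitely many values, all positive, and that $\mathcal E(\nu,W)<\gamma(\nu)$. To see this, replace $W_a$ by $(1-1/j)\mathbb E[W_a|\mathcal F_j]+1/j$, with finite $\sigma$-fields $\mathcal F_j\uparrow\sigma(W_a)$, and apply Jensen's inequality and Fatou's lemma.

Draw independent $w_x\sim W_{\ell(x)}$ for $x\in\mathcal X$, and put
$$\Sigma_w=\sum_x\bar\mu(x)w_x,\qquad\mu_w(x)=\bar\mu(x)w_x/\Sigma_w .$$
Any $\bar\mu$-average of a bounded function of $(\ell(x),w_x)$ has variance $O(m)$. Since $N^2m\to0$, it follows that, in probability,
$$\Sigma_w^N\to1,\qquad D_{KL}(\mu_w\|\mu_0)\to D_{KL}(\nu\|p_0)+\mathcal E(\nu,W)<\Gamma .$$

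We compare two laws of $(w,X^N)$.

- Under $\mathbb P$, draw $w$ as above and then $X^N\sim\mu_w^N$.
- Under $\mathbb Q$, draw $X^N\sim\bar\mu^N$ first and then independent $w_x$. Use the size-biased law $v\Pr(W_{\ell(x)}=v)$ if $x$ occurs in $X^N$, and the original law otherwise.

If the $x_i$ are distinct, then $\mathbb Q(w,x^N)=\Sigma_w^N\,\mathbb P(w,x^N)$. Repetitions have $\mathbb P$-probability $O(N^2m)$. Therefore $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$, and this remains true after applying the code.

Under $\mathbb Q$, the code is run on $\bar\mu$, and $Y^N$ is independent of $w$ given $X^N$. Hence
$$\mathbb Q(A_U=b,\ w_{X_U}=v)=\Pr(W_b=v)\,\nu(b)v,$$
$$\mathbb Q(B_U=b,\ w_{Y_U}=v)\to\Pr(W_b=v)\,\big(c'(b)v+s'(b)\big).$$
The divergence $d$ between the two right-hand sides is $\Psi(\nu,c',s';W)$.

For every $w$ with $\mu_w\in\mathcal S$, convexity gives $d(\mu_w,\mathbb P_{Y_U|w})\le P$. Apply data processing with the map $x\mapsto(\ell(x),w_x)$, and average over these $w$ using joint convexity. They have probability tending to one. The averaged laws, which live on a fixed finite set, therefore converge to the two laws displayed above. Lower semicontinuity of $d$ completes the proof. ∎

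Now take nearly optimal admissible codes along a subsequence attaining $\liminf\mathsf R_N$, such that $(A_U,B_U,T)$ converges in law to $(A,B,T)$. By Lemma 1, the limit has $T$ independent of $A$, so it is a design for $\nu$. Its distortion is at most $D$. Its cost is at most $\liminf\mathsf R_N$, because $N^{-1}\log(1/\alpha)\to\kappa$.

If $\kappa>0$, then $\alpha\to0$, and Lemma 2 shows that this design is feasible in (2). If $\kappa=0$, convexity, data processing and lower semicontinuity give $d(\nu,P_B)\le P$, so the cost is at least $R(\nu;D,P)=F(\nu)$. In both cases, (F4) yields $\liminf\mathsf R_N\ge R^\kappa(D,P)$.

### 3. Achievability

We use the strong functional representation lemma [15]. For a finitely valued pair $(V,V')$, it provides $Z$ independent of $V$ such that $V'$ is a function of $(V,Z)$ and, in bits, $H(V'|Z)\le I(V;V')+\log_2(I(V;V')+1)+4$.

Let $\mu\in\mathcal S$ have value distribution $\nu$. Its *weight* is given by $W_a=d\mu(\cdot|a)/d\mu_0(\cdot|a)$, regarded as a random variable under $\mu_0(\cdot|a)$, with $W_a=1$ if $\nu(a)=0$. The chain rule gives
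$$D_{KL}(\nu\|p)+\mathcal E(\nu,W)\le\Gamma. \tag{7}$$

**Lemma 3.** Assign to each $N$-type $\tau$ on $\mathcal A$ a design for $\tau$. Denote its information $I(A;B|T)$, mean size $\mathbb E|T|$, distortion and parts by $I_\tau$, $t_\tau$, $D_\tau$ and $c_\tau,s_\tau$. There is one code such that, for all $\mu\in\mathcal S$ and all $i$,

- the expected length per letter is at most $\mathbb E[I_\tau+t_\tau N^{-1}\log|\mathcal X|]+O(N^{-1}\log N)$;
- the distortion is $\mathbb ED_\tau$;
- $d(\mu,P_{Y_i})=\Psi(\nu,\mathbb Ec_\tau,\mathbb Es_\tau;W)\le\mathbb E\,\Psi(\tau,c_\tau,s_\tau;W)$.

Here $\tau$ is the type of $A^N$, and each $T$ is first intersected with the support of $\tau$.

*Proof:* The intersection does not increase $I_\tau$ or $t_\tau$, and it changes neither $D_\tau$ nor $\Psi(\tau,c_\tau,s_\tau;W)$. The code operates as follows.

1. The encoder sends $\tau$, and both terminals draw $T$ from common randomness.
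2. The encoder conveys $B^N$, distributed as the output of the memoryless channel $P_{B|A,T}$ with input $A^N$.
3. For each $b\in T$, the encoder sends in full the first source symbol of value $b$.
4. If $B_i\in T$, the decoder outputs the symbol received for $B_i$. Otherwise it samples from $\mu_0(\cdot|B_i)$.

Given $\tau$, the sequence $A^N$ is uniform on its type class, whatever $\mu$ is. Thus $(A_i,B_i,T)$ has the law of the assigned design, and $I(A^N;B^N|T)\le NI_\tau$ because the channel is memoryless. Applying [15] for each $(\tau,T)$ gives a prefix code for step 2 that does not depend on $\mu$. This proves the first two claims.

Given $(A^N,B^N,T)$, the symbol sent for $b$ has law $\mu(\cdot|b)$. Hence
$$P_{Y_i}=\sum_b\big[\mathbb Ec_\tau(b)\,\mu(\cdot|b)+\mathbb Es_\tau(b)\,\mu_0(\cdot|b)\big].$$
The last claim follows from $\mathbb E\tau=\nu$ and joint convexity. ∎

**Lemma 4.** Let $p_N\to p_0$, and let $\mu_N\in\mathcal S$ have value distributions $\nu_N\to\nu$ and weights $W^N$. Then $\nu\in\mathcal V$. For every sequence $\nu'_N\to\nu$ in $\mathcal V$, there are weights $V^N$ with $\mathcal E(\nu'_N,V^N)\le\gamma(\nu'_N)$ such that $\mathbb E|V_a^N-W_a^N|\to0$ whenever $\nu(a)>0$.

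*Proof:* By (7), $0\le\limsup\mathcal E(\nu_N,W^N)\le\gamma(\nu)$. If $\gamma(\nu)=0$, take $V^N\equiv1$ and use Pinsker's inequality. Otherwise, put $V_a^N=tW_a^N+1-t$ where $\nu(a)>0$, and $V_a^N=1$ elsewhere. For fixed $t<1$, convexity gives $\limsup\mathcal E(\nu'_N,V^N)\le t\gamma(\nu)<\lim\gamma(\nu'_N)$. Let $t=t_N\uparrow1$ slowly enough. ∎

It suffices to bound the performance along an arbitrary sequence $\mu_N\in\mathcal S$. Passing to a subsequence, we may assume $\nu_N\to\nu\in\mathcal V$. The type then tends to $\nu$ in probability.

*Case $P=0$.* Assign to each $\tau$ a design attaining $G(\tau;D)$. Lemma 3 gives distortion at most $D$ and $P_{Y_i}=\mu_N$. By (F5), the length per letter is at most $G(\nu;D)+o(1)\le R^\kappa(D,0)+o(1)$.

*Bounded case, $P>0$.* Fix $\eta\in(0,1)$. By (F2), every point of $\mathcal V$ has a design with distortion at most $(1-\eta)D$, worst-case perception at most $(1-\eta)P$, and cost at most $R^\kappa(D,P)+O(\eta)$. Given $\tau$, let $\tilde\tau$ be a nearest point of $\mathcal V$. Use the law of $T$ and the kernel $P_{B|A,T}$ of the design for $\tilde\tau$, now with input law $\tau$.

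For any types $\tau_N\to\nu$, apply Lemma 4 with $\nu'_N=\tilde\tau_N$. By (F3), terms of $\Psi$ with $\nu(a)=0$ are asymptotically independent of the weight. Hence (F3) and (6) give
$$\limsup_{N\to\infty}\Psi(\tau_N,c_{\tau_N},s_{\tau_N};W^N)\le(1-\eta)P .$$
The bounds on cost and distortion also carry over, by uniform continuity. All three quantities are bounded, so the same limiting bounds hold in expectation. By Lemma 3, the code is admissible for large $N$, with length per letter at most $R^\kappa(D,P)+O(\eta)+o(1)$. Let $\eta\to0$.

*KL case, $P>0$.* The function
$$\phi_\eta(u,v)=\phi\big(u,(1-\eta)v+\eta u\big)\le(1-\eta)\phi(u,v) \tag{8}$$
belongs to the bounded case. With probability $1-\eta$, use a code for $\phi_\eta$ from the previous case. With probability $\eta$, use the code built from trivial designs, whose output letters have law $\mu$. The mixture satisfies the KL constraint, and its length per letter is at most $R^\kappa(D,P)+O(\eta)+o(1)$.

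### 4. Compact value spaces

Fix $\epsilon>0$. Since $p_0$ has full support, $\mathcal A$ has finite partitions into arbitrarily small cells of positive measure and null boundary. Let $\pi:\mathcal A\to\hat{\mathcal A}$ map each cell to one of its points. Choose the partition so that applying $\pi$ to both arguments changes $\delta$ by at most $\epsilon$. Let $\hat R^\kappa$ be (2) for $(\hat{\mathcal A},p_0\circ\pi^{-1})$. Suppressing $P$, we claim that
$$\hat R^\kappa(D+\epsilon)\le R^\kappa(D),\qquad R^\kappa(D+\epsilon)\le\hat R^\kappa(D). \tag{9}$$

For the first inequality, lift $\hat\nu$ to $\nu=\sum_b\hat\nu(b)p_0(\cdot|b)\in\mathcal V$, where we condition on the cell of $b$. Map a design $(A,B,T)$ for $\nu$ to $(\pi A,\pi B,\pi T)$. The cost does not increase. Every kernel allowed for $\hat\nu$, composed with $\pi$, is allowed for $\nu$. Data processing and (F1) then show that the worst-case perception does not increase.

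For the second inequality, take $\nu\in\mathcal V$ and a design $(\hat A,\hat B,\hat T)$ for $\hat\nu=\nu\circ\pi^{-1}$. Let $A\sim\nu$, and generate $(\hat B,\hat T)$ from $\hat A=\pi A$. Draw independent points $\xi_b\sim\nu(\cdot|b)$ and $\zeta_b\sim p_0(\cdot|b)$, setting $\nu(\cdot|b)=p_0(\cdot|b)$ if $\hat\nu(b)=0$. Put $T=\{\xi_b:b\in\hat T\}$. Let $B=\xi_{\hat B}$ if $\hat B\in\hat T$, and $B=\zeta_{\hat B}$ otherwise. Again the cost does not increase.

Given a kernel $K$ allowed for $\nu$, let $W_b$ be the density of $\nu(\cdot|b)\otimes K$ with respect to $p_0(\cdot|b)\times\Lambda$, with $W_b=1$ if $\hat\nu(b)=0$. The chain rule gives $\mathcal E(\hat\nu,W)\le\Gamma-D_{KL}(\hat\nu\|p_0\circ\pi^{-1})$, and
$$d(\nu\otimes K,\ c\otimes K+s\times\Lambda)=\Psi(\hat\nu,\hat c,\hat s;W).$$
This proves (9).

Parts 2 and 3 apply to the value maps $\pi\circ\ell_N$. Together with (9), for $2\epsilon<D$, they give
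$$R^\kappa(D+2\epsilon)\le\liminf\mathsf R_N(D)\le\limsup\mathsf L_N(D)\le R^\kappa(D-2\epsilon).$$
On $D>0$, the function $R^\kappa$ is finite by (9) and convex by mixing, so it is continuous. Letting $\epsilon\to0$ proves the limit.

Both constructions preserve exact designs, so the statement for $P=0$ follows from (F5). For $\kappa=0$, the inequality $R^0(D)\ge\sup_{\mathcal V}R(\nu;D,P)$ holds as in (F4). Conversely, (9), (F4) and quantization of test channels for the lifted sources give $R^0(D+2\epsilon)\le\hat R^0(D+\epsilon)\le\sup_{\mathcal V}R(\nu;D,P)$. ∎

## Appendix B: Proof of Theorem 2

Fix a finite partition into cells of positive measure, and use its quantizer $\pi$ as the value map. We first prove the claims for this finite value set.

*Converse.* Fix $N$ and an admissible code of finite rate. Since $\mu_0$ is nonatomic, the partition has finite refinements into cells of positive measure whose largest mass tends to zero. Each refinement is a finite model. The code induces a code for it: draw a point of each input cell from $\mu_0$ using extra common randomness, run the original code, and report the cells of the outputs. Lifting a source in this way preserves its divergence from the nominal distribution. Neither the conditional entropy nor the perception divergence increases.

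Along the refinements, $\alpha\to0$. For each value distribution $\nu$ with $\gamma(\nu)>0$, Lemma 1 forces $\mathbb E|T|\to0$. By Lemmas 1 and 2, a subsequential limit is a design with $T=\emptyset$ and $\Pi_\nu(0,P_B)\le P$. It meets the distortion constraint, and $I(A;B)$ exceeds the rate of the code by at most $O(1/N)$. With the argument in (F4), this proves the converse in part 2. For the partition with one cell, the perception bound reads $P_\Gamma\le P$, which proves necessity in part 1.

*Achievability.* Consider the design $T=\emptyset$, $B=A$. For any allowed weight,
$$\Psi(\nu,0,\nu;W)=\sum_a\nu(a)\,\mathbb E\,\phi(W_a,1)\le P_\Gamma,$$
because the $\nu$-mixture of the $W_a$ is allowed in the definition of $P_\Gamma$. Thus, for a fine enough partition, sending each cell and sampling from $\mu_0$ within it proves sufficiency in part 1.

Lemma 3 does not need a finite $\mathcal X$ when every $T$ is empty. In the bounded case, the argument of Appendix A therefore applies with this design in place of the trivial one. It leaves the slack $(1-\eta)P+\eta P_\Gamma<P$.

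In the KL case, $P_\Gamma=\Gamma$ by definition. On any value space, the chain rule gives
$$\Pi_\nu(0,q)=D_{KL}(\nu\|q)+\gamma(\nu), \tag{10}$$
which proves part 3.

For achievability in this case, feed the type $\tau$ to an optimal channel for its nearest point $\tilde\tau\in\mathcal V$, and call the output law $q_\tau$. Mix in the design $T=\emptyset$, $B=A$ with weight $\eta$. Let $d_\eta$ be the divergence defined by (8). By Lemma 3, (7) and joint convexity,
$$D_{KL}(\mu\|P_{Y_i})=d_\eta(\nu,\mathbb Eq_\tau)+\mathcal E(\nu,W)\le\mathbb E\,d_\eta(\tau,q_\tau)+\gamma(\nu).$$
Both $d_\eta$ and $\gamma$ are uniformly continuous on the finite simplex. By (8) and (10), the right-hand side is at most
$$(1-\eta)(P-\gamma(\nu))+\gamma(\nu)+o(1)\le(1-\eta)P+\eta\Gamma+o(1),$$
uniformly in $\mu$. This is below $P$ for large $N$. Distortion and length are bounded as in Appendix A.

Finally, the constructions proving (9) preserve $T=\emptyset$. The quantization argument of Appendix A therefore extends part 2 to the original distortion. ∎

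## Appendix C: Proof of Theorem 3

Write $k=|\mathcal X_N|$ and $k_a=|\ell^{-1}(a)|$. Let $n=(n_x)$ and $n'=(n'_x)$ be the histograms of $X^N$ and $Y^N$.

### 1. Achievability

Fix $D'\in(0,D)$. The encoder sends $n$, which determines the type $\tau$ of $A^N$. As in Lemma 3, it then conveys the output of a memoryless channel attaining $R(\tau;D',0)$. The decoder changes as few positions as possible to obtain a sequence $B^N$ of type exactly $\tau$. The expected number of changes is $O(\sqrt N)$.

Apply a common random permutation before these steps and undo it afterwards. Then $(A^N,B^N)$ is exchangeable given $n$, and each letter has distortion at most $D'+o(1)$. For each $b$, the decoder places the source symbols of value $b$, in uniformly random order, at the positions where $B_i=b$. Given $n$, the output is uniform over all sequences with that histogram. Hence $Y^N\sim\mu^N$ exactly.

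Take a sequence of sources as in Lemma 4. By (F5) with $\kappa=0$, conveying the channel output costs at most $NR(\nu;D',0)+o(N)$. It remains to bound the cost of $n$.

For (4), we use $H(\mathrm{Bin}(N,u))\le H(\mathrm{Poi}(Nu))$ [16]. Poisson entropy is concave in the mean $\lambda$, since for $V\sim\mathrm{Poi}(\lambda)$ its second derivative is
$$\mathbb E\log\frac{V+2}{V+1}-\frac1\lambda\le\mathbb E\frac1{V+1}-\frac1\lambda<0 .$$
Therefore $H(n)\le\sum_ak_aH\big(\mathrm{Poi}(N\nu_N(a)/k_a)\big)$, as required.

For (5), first send, for each $a$, the empirical distribution $\theta_a$ of the counts $(n_x)_{\ell(x)=a}$. It is determined by a partition of an integer at most $N$, so this costs $o(N)$. Then send the arrangement of the counts, at cost at most $k_aH(\theta_a)+O(1)$. By concavity, $\mathbb EH(\theta_a)\le H(\mathbb E\theta_a)$.

We have $\mathrm{TV}(\mathrm{Bin}(N,u),\mathrm{Poi}(Nu))\le u$ [17] and $\mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(v))\le|u-v|$. Hence $\mathbb E\theta_a$ is within $o(1)$ in TV of the law of $\mathrm{Poi}(\lambda_aV_a^N)$, where $V^N$ comes from Lemma 4 with $\nu'_N=\nu$. Entropy is uniformly continuous in TV on laws on the nonnegative integers with bounded mean. This gives the histogram term in (5).

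Finally, let $D'\uparrow D$. Mixing with the identity channel gives $R(\nu;D',0)\le R(\nu;D,0)+(1-D'/D)\log|\mathcal A|$, uniformly in $\nu$.

### 2. Converse

Fix a positive $\nu$ and a weight with $\mathcal E(\nu,W)<\gamma(\nu)$, where each $W_a$ is nonconstant, positive and finitely valued. Under $\mathbb Q$, draw independent pairs $(w_x,n_x)$ with $w_x\sim W_{\ell(x)}$ and $n_x\sim\mathrm{Poi}(\lambda_{\ell(x)}w_x)$. Let $\mu_w(x)\propto\lambda_{\ell(x)}w_x$, and let $\mathbb P$ be $\mathbb Q$ conditioned on the event
$$\Omega=\Big\{\sum_xn_x=N,\ \ \mu_w\in\mathcal S\Big\}.$$

By the law of large numbers, $\mu_w\in\mathcal S$ and $\sum_x\lambda_{\ell(x)}w_x=N+o(N)$ with $\mathbb Q$-probability tending to one. Stirling's formula then gives $\mathbb Q(\Omega)=e^{-o(N)}$. Consequently $D_{KL}(\mathbb P\|\mathbb Q)=o(N)$, and events of exponentially small $\mathbb Q$-probability have vanishing $\mathbb P$-probability.

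Under $\mathbb P$, order the symbols of $n$ uniformly at random to form $X^N$, and run an admissible code. Given $w$, the source is i.i.d. with law $\mu_w\in\mathcal S$.

*The histogram is nearly preserved.* By Hoeffding's inequality, the empirical law of $(\ell(x),w_x,n_x)_{x}$ converges in $\mathbb P$-probability to the law of $(A,W_A,\mathrm{Poi}(\lambda_AW_A))$, where $A\sim p_0$. The same holds with $n'$ in place of $n$, since the laws of $(w,n)$ and $(w,n')$ are within $\epsilon_N$ in TV.

Define the posterior mean
$$\psi_a(j)=\mathbb E[W_a\,|\,\mathrm{Poi}(\lambda_aW_a)=j]=\frac{\mathbb E[W_a^{j+1}e^{-\lambda_aW_a}]}{\mathbb E[W_a^{j}e^{-\lambda_aW_a}]} .$$
It is bounded, and it is strictly increasing in $j$ by the Cauchy–Schwarz inequality. Put $u_x=\psi_{\ell(x)}(n_x)$ and $u'_x=\psi_{\ell(x)}(n'_x)$. By the convergence above and the tower property, the averages over $x$ of $u_x^2$, $(u'_x)^2$ and $u'_xw_x$ have the same limit in probability.

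Extend the kernel $n\mapsto n'$ of the code by setting $n'=n$ when $\sum_xn_x\ne N$. Under $\mathbb Q$, given $(n,n')$, the $w_x$ are independent and bounded, with means $u_x$. By Hoeffding's inequality, any fixed deviation of $k^{-1}\sum_xu'_x(w_x-u_x)$ from zero has exponentially small probability. This average therefore also vanishes under $\mathbb P$. Expanding the square gives
$$\frac1k\sum_x(u_x-u'_x)^2\to0\quad\text{in }\mathbb P\text{-probability}.$$

For any $j$, at most $2N/j$ symbols have $n_x>j$ or $n'_x>j$. Each $\psi_a$ separates the finitely many remaining counts. Hence the number $r$ of symbols with $n_x\ne n'_x$ satisfies $r/k\to0$ in probability. Given $n'$ and $r$, there are at most $\binom kr\binom{N+r}r$ possibilities for $n$. It follows that $H(n|Y^N)=o(N)$.

*The rate.* The worst-case conditional entropy of the code is at least $I(X^N;Y^N|w)$, and its worst-case expected length is at least $I(X^N;Y^N)$. Given $n$, the sequence $A^N$ is uniform on its type class and independent of $w$. The chain rule therefore gives
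$$I(X^N;Y^N|w)\ge H(n|w)+N\big[H(\nu)-H(A_U|B_U)\big]-o(N),$$
and the same inequality holds without conditioning on $w$. Every limit law of $(A_U,B_U)$ has both marginals equal to $\nu$ and distortion at most $D$. The bracket is thus at least $R(\nu;D,0)-o(1)$.

Since $D_{KL}(\mathbb P\|\mathbb Q)=o(N)$, we have $H(n)\ge\mathbb E_{\mathbb P}[-\log\mathbb Q(n)]-o(N)$, and likewise conditionally on $w$. Convergence of the empirical law and Fatou's lemma yield
$$\liminf\frac{H(n)}k\ge\sum_ap_0(a)H(\mathrm{Poi}(\lambda_aW_a)),\qquad\liminf\frac{H(n|w)}k\ge\sum_ap_0(a)H(\mathrm{Poi}(\lambda_aW_a)\,|\,W_a).$$
The first bound gives the objective in (5). Letting $W\to1$ in the second gives the objective in (4).

Both objectives are lower semicontinuous. Every allowed pair $(\nu,W)$, with $W_a=1$ where $\nu(a)=0$, is a limit of the pairs considered here: approximate $W$ as in Lemma 2, move $\nu$ slightly towards $p_0$, and slightly perturb any constant $W_a$. Taking suprema completes the proof. ∎

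## Appendix D: Proof of Theorem 4

By Theorem 1, it suffices to consider exact designs. Let $\nu$ be uniform. Conditionally on $|T|=1$, the distortion is $1/2$ and the cost is $\kappa$. Conditionally on $|T|=2$, distortion $u$ requires cost at least $2\kappa+\log2-h_b(u)$, by Fano's inequality. Hence $R^\kappa(\cdot,0)$ is at least the largest nonincreasing convex function lying below this curve and below the point $(1/2,\kappa)$.

The tangent from that point touches the curve where
$$\kappa+\log2=h_b(u)+\big(\tfrac12-u\big)\log\frac{1-u}u=-\tfrac12\log\big(u(1-u)\big),$$
that is, at $u=D_\kappa$. This gives the stated expression as a lower bound.

For the upper bound, let $\nu=\mathrm{Bern}(\beta)$. Taking an independent $B\sim\nu$ and $T=\{B\}$ gives cost $\kappa$ and distortion $2\beta(1-\beta)\le1/2$. By mixing with designs that have $T=\{0,1\}$, it remains to show that $R(\nu;u,0)\le\log2-h_b(u)$ for $0<u\le1/2$.

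This is immediate if $u\ge2\beta(1-\beta)$. Otherwise, let $I_\beta(u)$ be the mutual information of the coupling of $\nu$ with itself whose off-diagonal entries are $u/2$. By the inequality between arithmetic and geometric means,
$$I_\beta'(u)=\frac12\log\frac{(u/2)^2}{(\beta-u/2)(1-\beta-u/2)}\ge\log\frac u{1-u}.$$
Thus $I_\beta(u)-\log2+h_b(u)$ is nondecreasing. It is nonpositive at $u=2\beta(1-\beta)$, where $I_\beta$ vanishes, and hence at every smaller $u$. ∎
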